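\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathsf{bp}}
\newcommand{\local}{\mathsf{LOCAL}}
\newcommand{\congest}{\mathsf{CONGEST}}
\newcommand{\mpc}{\mathsf{MPC}}
\newcommand{\Step}{\mathsf{ProposalStep}}
\newcommand{\Merge}{\mathsf{Merge}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\avg}{avg}

\title{Almost Stable Matching in $O(1/\eps^2)$ Rounds\\ with a Few Shared Random Bits}
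\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a $\congest$ algorithm that, on any bipartite graph $G=(V,E)$ with strict preferences, finds a matching with at most $\eps|E|$ blocking pairs in expectation. It takes $O(1/\eps^2)$ rounds and uses $\lceil\log_2(1/\eps)\rceil+4$ shared random bits. The previous bound with shared randomness, due to Chang and Chatterjee, was $O(\log(1/\eps)/\eps^4)$ rounds. The main idea is that a woman who accepts a proposal raises her standard by an amount proportional to the degree of the proposer.

We also strengthen the guarantee from expectation to probability $1-\delta$, at a cost that is logarithmic rather than polynomial in $1/\delta$. When $1/\eps$ and $\log(1/\delta)$ are at most polynomial in $|V|$, this takes
$O\bigl(\eps^{-2}+\eps^{-1}\log^2(1/\eps)\log(1/\delta)\bigr)$
rounds and $O\bigl(\log(1/\eps)\log(1/(\eps\delta))\bigr)$ shared bits. The proof uses a local algorithm for approximate minimum cuts whose failure probability decays exponentially with the number of rounds.
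\end{abstract}

\tableofcontents

\section{Introduction}

In the \emph{stable marriage} problem of Gale and Shapley~\cite{GS62}, men $Y$ and women $X$ form the two sides of an $n$-vertex graph $G=(Y\cup X,E)$, and each vertex ranks its neighbors in a strict order. An edge outside a matching $M$ is a \emph{blocking pair} if each of its endpoints is unmatched or prefers the other endpoint to its partner. A matching without blocking pairs is \emph{stable}. One always exists, and the Gale--Shapley proposal process finds one after at most $|E|$ proposals.

When $G$ is also a communication network, exact stability is expensive. Changing one preference list on a path can change the whole stable matching, so $\Omega(n)$ rounds are needed even with unbounded messages~\cite{FKPS10}.

\paragraph{Almost stable matching.}
Write $\bp(M)$ for the number of blocking pairs of $M$, and call $M$ \emph{$(1-\eps)$-stable} if $\bp(M)\le\eps|E|$~\cite{EH08,OR15}. Flor\'een, Kaski, Polishchuk, and Suomela~\cite{FKPS10} find such a matching in $O(\Delta^2/\eps)$ rounds on graphs of maximum degree $\Delta$. For arbitrary degrees, the algorithm of Ostrovsky and Rosenbaum~\cite{OR15} takes $O(\log^2 n/\eps^3)$ rounds in the $\congest$ model and succeeds with probability $1-1/\poly(n)$.

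Chang and Chatterjee~\cite{CC26} recently removed the dependence on $n$ and $\Delta$. With $O(\log(1/\eps))$ shared random bits, they achieve $\E[\bp(M)]\le\eps|E|$ in $O(\log(1/\eps)/\eps^4)$ rounds. As far as we know, this is the best previous bound on general graphs that depends on $\eps$ alone. They also record an $\Omega(1/\eps)$ lower bound and ask for the right dependence on $\eps$.

Their guarantee holds in expectation. To obtain a $(1-\eps)$-stable matching with probability $1-\delta$ from their theorem, one runs the algorithm with accuracy $\eps\delta$ and applies Markov's inequality. The number of rounds is then polynomial in $1/\delta$. Keeping the best of several runs is not an option, because the number of blocking pairs is a global quantity. This suggests the following question.

\begin{center}
\emph{With shared randomness, how many rounds do accuracy $\eps$ and confidence $1-\delta$ require?}
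\end{center}

\subsection{New Results}

Our first result lowers the exponent of $1/\eps$ in the main theorem of~\cite{CC26} from four to two and removes the logarithmic factor. The model and the guarantee are the same.

\begin{restatable}[Quadratic round complexity]{theorem}{thmmain}\label{thm:main}
For every $0<\eps\le1/2$, there is a randomized $\congest$ algorithm with $\lceil\log_2(1/\eps)\rceil+4$ shared random bits that, on every stable marriage instance, runs for $O(1/\eps^2)$ rounds and returns a matching $M$ with $\E[\bp(M)]\le\eps|E|$.
\end{restatable}

The seed in~\cite{CC26} has $3\log_2(1/\eps)+O(1)$ bits. Ours is the shortest possible up to an additive constant, unless shared randomness is unnecessary altogether. Indeed, fixing a $b$-bit seed to any one value multiplies $\E[\bp(M)]$ by at most $2^b$. Constant-round algorithms with $\log_2(1/\eps)-\omega(1)$ shared bits, as $\eps\to0$, would therefore give constant-round algorithms with no shared bits for every constant accuracy.

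Our second result makes the dependence on the failure probability logarithmic.

\begin{restatable}[Small failure probability]{theorem}{thmconf}\label{thm:conf}
Let $0<\eps,\delta\le1/2$, with $1/\eps$ and $\log(1/\delta)$ at most polynomial in $n$. There is a randomized $\congest$ algorithm with $O\bigl(\log(1/\eps)\log(1/(\eps\delta))\bigr)$ shared random bits that, on every stable marriage instance, runs for
\[
O\left(\frac1{\eps^2}+\frac{\log^2(1/\eps)\,\log(1/\delta)}{\eps}\right)
\]
rounds and returns a matching that is $(1-\eps)$-stable with probability at least $1-\delta$.
\end{restatable}

The restriction on the parameters serves only to keep messages within $O(\log n)$ bits. Outside that range, the exact Gale--Shapley process is faster than the stated bound. For constant $\eps$, Theorem~\ref{thm:conf} uses $O(\log(1/\delta))$ rounds and shared bits. In particular, it reaches success probability $1-1/\poly(n)$ in $O(\log n)$ rounds. The algorithm of~\cite{OR15}, which needs no shared bits, takes $O(\log^2n)$ rounds for this guarantee.

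The new proposal process also improves both applications in~\cite{CC26}.

\begin{restatable}[No shared randomness]{theorem}{thmprivate}\label{thm:private}
For every $0<\eps\le1/2$, a matching $M$ with $\E[\bp(M)]\le\eps|E|$ can be computed in $O(\eps^{-2}+\eps^{-1}\log n)$ $\congest$ rounds using private randomness only.
\end{restatable}

\begin{restatable}[Fully-scalable MPC]{theorem}{thmmpc}\label{thm:mpc}
Fix $\alpha\in(0,1)$. For every $0<\eps\le1/2$, there is a randomized $\mpc$ algorithm with $O(n^\alpha)$ words per machine and $O(n+|E|)$ words in total that always returns a $(1-\eps)$-stable matching and takes $O(1/\eps^2)$ rounds in expectation.
\end{restatable}

We do not close the gap between Theorem~\ref{thm:main} and the $\Omega(1/\eps)$ lower bound.

\subsection{Additional Related Work}

Kipnis and Patt-Shamir~\cite{KP09} study a distributed relaxation of stability based on how much a blocking pair gains in rank. Hirvonen and Ranjbaran~\cite{HR24} treat instances in which one side has common preferences. The difficulty of turning expected guarantees into high-probability ones also arises for low-diameter decompositions and for packing and covering programs. Chang and Li~\cite{CL23} overcome it for those problems in $\widetilde O(\log n/\eps)$ rounds of the $\local$ model, without shared randomness.

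Several of our ingredients have earlier sources. Coarsening a preference list at the scale of $\eps$ times its length is due to~\cite{OR15}. From~\cite{CC26} we take three ideas: stopping at a shared random time, charging a woman's errors to her partner's degree, and analyzing one random proposal after fixing all the others. Our acceptance rule resembles the minimum bid increment in auction algorithms~\cite{Ber88}. Rounding matchings along short alternating paths is a known technique; see~\cite{CVZ11,Fis20}.

In the proof of Theorem~\ref{thm:conf}, labels are chosen one bit at a time by minimum cuts, an idea used in computer vision by Lempitsky, Rother, and Blake~\cite{LRB07}. The cut algorithm combines standard threshold rounding with Nesterov's smoothing and acceleration~\cite{Nes05}. Decreasing smoothing parameters appear, for example, in~\cite{TFC18}, and our energy function is in the spirit of Hamiltonian descent~\cite{OM19}. We prove everything we need about these procedures.

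\subsection{Roadmap}
Section~\ref{sec:prelim} sets up notation, and Section~\ref{sec:overview} outlines the arguments. Sections~\ref{sec:main} and~\ref{sec:conf} prove Theorems~\ref{thm:main} and~\ref{thm:conf}. Sections~\ref{sec:private} and~\ref{sec:mpc} give the two applications, and Section~\ref{sec:open} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Stable marriage notation.}
Put $V=Y\cup X$, and let $d(v)$ be the degree of $v$ in $G$. Isolated vertices play no role, so we assume there are none. The rank of a neighbor $u$ in the list of $v$ is $P_v(u)\in\{1,\dots,d(v)\}$, and rank $1$ is best. We also speak of $v$ ranking its incident edges.

\paragraph{Distributed models.}
Computation proceeds in synchronous rounds on $G$, and local computation is free. A vertex starts with its preference list, its side, a unique $O(\log n)$-bit identifier, and the parameters of the algorithm. In each round it may send one message to each neighbor. Messages have $O(\log n)$ bits in $\congest$ and any length in $\local$. Every vertex has private randomness. \emph{Shared random bits} are uniform bits that all vertices know at the start. Only Theorem~\ref{thm:private} needs the vertices to know a polynomial upper bound on $n$.

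\paragraph{Massively parallel computation.}
In the fully-scalable $\mpc$ model, the input is spread over machines with $O(n^\alpha)$ words of $O(\log n)$ bits each. In one round, a machine computes locally and then sends and receives $O(n^\alpha)$ words.

\section{Technical Overview}\label{sec:overview}

\subsection{The Chang--Chatterjee Algorithm}

The algorithm of~\cite{CC26} divides each preference list into $k=\Theta(1/\eps)$ quantiles. In one iteration, each unmatched man either finds a partner in his current quantile or exhausts it. This takes $k$ almost-maximal matching computations, of $O(\log(1/\eps))$ rounds each.

When a woman $w$ replaces her partner, she advances by a quantile of about $d(w)/k$ edges. The man she releases may have a much larger degree. To limit the damage, a pair with $d(m)>Rd(w)$ is made permanent, where $R=\Theta(1/\eps)$. The total degree of the unmatched men who can still propose, summed over all iterations, is then $O(kR|E|)$. Hence a random one of $\Theta(kR/\eps)$ iterations is good in expectation.

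\subsection{Our Algorithms}

\paragraph{The proposer sets the increment.}
Let $s_m=\lceil d(m)/k\rceil$. A woman who accepts $m$ will afterwards consider only men at least $s_m$ ranks above him. She thereby ignores at most $s_m-1$ men whom she prefers to her partner. Partners are distinct, so these errors total at most $|E|/k$ at any time. Each acceptance now makes progress proportional to the degree of the accepted man, which saves the factor $R$.

\paragraph{One proposal per step.}
An unmatched man proposes along a random one of his $s_m$ best remaining edges. Either competitors eliminate half of these edges, or he is accepted with probability at least $1/2$. Both outcomes count as progress, so no matching subroutine is needed. This saves the factor $k\log(1/\eps)$, and a random one of the first $k^2$ steps is good in expectation.

\paragraph{A shorter seed.}
Split the steps into $k$ blocks of length $k$. On average, at most $|E|/k$ edges are eliminated in a block. Apart from those edges, the matchings of one block can be combined freely, provided the combination does not leave many more vertices unmatched. The vertices therefore need to agree only on a block.

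\paragraph{Selecting without counting.}
For Theorem~\ref{thm:conf}, we first obtain $k^2$ matchings that are good on average with probability $1-\delta/2$. Each vertex then chooses the index of one of them, bit by bit. Choosing a bit is a minimum cut problem: each vertex has a cost for each value, and neighbors pay for disagreeing.

Rounding a fractional cut at a shared random threshold preserves its cost in expectation. Markov's inequality would then require a fractional solution with error proportional to $\delta$. We avoid this by splitting the error into two parts, using an approximate dual flow. The first part measures violated flow conservation. It is bounded for all thresholds at once, so it need not depend on $\delta$. The second part measures violated complementary slackness. Only this part goes through Markov's inequality, and our iteration shrinks it geometrically while the first part stays bounded.

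\section{Almost Stable Matching in \texorpdfstring{$O(1/\eps^2)$}{Quadratically Many} Rounds}\label{sec:main}

This section proves Theorem~\ref{thm:main}. Throughout the rest of the paper, let
\[
k=2^{\lceil\log_2(1/\eps)\rceil+4},\qquad s_m=\left\lceil\frac{d(m)}k\right\rceil\quad(m\in Y).
\]
Then $16/\eps\le k<32/\eps$, and
\begin{equation}\label{eq:slack}
\sum_{m\in Y}(s_m-1)\le\frac{|E|}k.
\end{equation}

\subsection{The Algorithm}

\paragraph{Proposal step.}
Each woman $w$ keeps an integer \emph{cutoff} $r_w$, initially $d(w)$, which may become negative. An edge $(m,w)$ is \emph{live} if $P_w(m)\le r_w$, and \emph{dead} otherwise. The matching is initially empty.

\begin{algorithm}[H]
\caption{$\Step$}
Each unmatched man $m$ with a live edge forms his \emph{window}, which consists of his $s_m$ most preferred live edges, or all of them if he has fewer\;
He proposes along one edge of his window, chosen uniformly and independently\;
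Each woman $w$ who receives a proposal accepts her most preferred proposer $m$, releases her previous partner if she has one, and sets $r_w\leftarrow P_w(m)-s_m$\;
\end{algorithm}

Neighbors exchange their degrees once at the start. A step then takes two rounds. In the second, each woman tells each neighbor whether he is her partner, whether their edge is live, and whether she prefers him to her current situation.

Let $M_t$ be the matching and $E_t$ the set of live edges after $t$ steps. Proposals use live edges, so accepting $m$ lowers the cutoff by at least $s_m\ge1$. Hence $E=E_0\supseteq E_1\supseteq\cdots$. An edge dies when it is accepted, and a matched woman stays matched.

\paragraph{Merging two matchings.}
Put $p=1/(4k\log_2k)$ and $h=\lceil p^{-1}\ln(1/p)\rceil$. The symmetric difference of two matchings consists of disjoint paths and cycles, which do not touch the common edges. The following procedure therefore returns a matching. It uses only private randomness.

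\begin{algorithm}[H]
\caption{$\Merge(N',N'')$}
Discard each edge of $N'\triangle N''$ independently with probability $p$\;
Call a component of the rest of $N'\triangle N''$ \emph{short} if it has at most $2h$ edges\;
Each short component tosses a fair coin and keeps either its edges from $N'$ or its edges from $N''$; the other components keep nothing\;
\Return{the kept edges together with $N'\cap N''$}\;
\end{algorithm}

\paragraph{The full algorithm.}
The shared bits choose a block of $k$ consecutive matchings, which are then merged into one.

\begin{algorithm}[H]
\caption{$\mathsf{CutoffASM}(G,\eps)$}\label{alg:main}
Run $\Step$ $k^2$ times\;
Use $\log_2k$ shared bits to choose $J\in\{0,\dots,k-1\}$ uniformly\;
Place $M_{Jk},\dots,M_{Jk+k-1}$, in order, at the leaves of a complete binary tree\;
Level by level, assign to each internal node the result of $\Merge$ on its two children\;
\Return{the matching at the root}\;
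\end{algorithm}

\subsection{Analysis of the Algorithm}

Let $\ell_t(v)$ be the number of edges of $E_t$ at $v$, and define
\[
A_t=\sum_{m\in Y\text{ unmatched in }M_t}\ell_t(m).
\]
We first bound the blocking pairs of any matching assembled from an interval of steps.

\begin{lemma}[Blocking pairs]\label{lem:bp}
Fix $t_0\le t_1$. Give each man $m$ the weight $\ell_{t_1}(m)$ and each woman $w$ the weight $d(w)-\ell_{t_0}(w)$. Let $\loss(N)$ be the total weight of the vertices unmatched in $N$. Then every matching $N\subseteq M_{t_0}\cup\dots\cup M_{t_1}$ satisfies
\[
\bp(N)\le\frac{2|E|}k+|E_{t_0}\setminus E_{t_1}|+\loss(N).
\]
The weights sum to at most $|E|$, and $\loss(M_t)\le A_t$ for $t_0\le t\le t_1$. In particular,
\begin{equation}\label{eq:single}
\bp(M_t)\le\frac{2|E|}k+A_t\qquad\text{for every }t.
\end{equation}
\end{lemma}

\begin{proof}
Charge a blocking pair to its man if it lies in $E_{t_1}$, and to its woman if it lies outside $E_{t_0}$. The uncharged pairs lie in $E_{t_0}\setminus E_{t_1}$. An unmatched vertex is charged at most its weight.

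Now let $(m,w)\in N$, and choose $t\in[t_0,t_1]$ with $(m,w)\in M_t$. When $m$ proposed to $w$, he preferred at most $s_m-1$ live edges to $(m,w)$. Every edge of $E_{t_1}$ was live then, so $m$ is charged at most $s_m-1$.

After step $t$ we have $r_w=P_w(m)-s_m$, and every edge outside $E_{t_0}$ is dead. A pair charged to $w$ thus has a rank in her list strictly between $P_w(m)-s_m$ and $P_w(m)$. So $w$ is also charged at most $s_m-1$. Summing over $N$ and using~\eqref{eq:slack} gives the first claim.

The weights sum to $|E_{t_1}|+|E|-|E_{t_0}|\le|E|$. For $t\in[t_0,t_1]$, a woman unmatched in $M_t$ has not yet changed her cutoff, so her weight is zero. A man has weight $\ell_{t_1}(m)\le\ell_t(m)$. Hence $\loss(M_t)\le A_t$. Taking $t_0=t_1=t$ gives~\eqref{eq:single}.
\end{proof}

\begin{lemma}[Acceptance budget]\label{lem:budget}
In every execution, the sum of $s_m$ over all accepted proposals $(m,w)$ is at most $(1+1/k)|E|$.
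\end{lemma}

\begin{proof}
Fix a time, and suppose that $w$ has so far accepted $m_1,\dots,m_q$ in this order, with $q\ge1$. Just before she accepted $m_q$, her cutoff was at least $1$ and at most $d(w)-\sum_{i<q}s_{m_i}$. Therefore
\[
\sum_{i\le q}s_{m_i}\le d(w)+(s_{m_q}-1).
\]
The man $m_q$ is her current partner, and different women have different partners. Sum over the women and apply~\eqref{eq:slack}.
\end{proof}

The next lemma is the main estimate. Theorem~\ref{thm:main} uses part (a) with $\rho=1$, and Theorem~\ref{thm:conf} uses part (b).

\begin{lemma}[Live edges of unmatched men]\label{lem:progress}
For integers $\rho,L\ge1$, let $S=\sum_{j=0}^{L-1}A_{j\rho}$.
\begin{enumerate}
\item[(a)] $\E[S]\le7k|E|$.
\item[(b)] If $0<\delta<1$ and $\rho\ge\max\{3,\log_2(1/\delta)/k\}$, then $\Pr[S>9k|E|]\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let \emph{epoch} $j$ consist of steps $j\rho+1,\dots,(j+1)\rho$, and let $\mathcal F_j$ be the history before it. Consider a man $m$ who is unmatched in $M_{j\rho}$ and has $\ell=\ell_{j\rho}(m)>0$. Call him \emph{served} as soon as, within this epoch, a proposal of his has been accepted or at least $\ell/(2k)$ of his edges have died.

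\paragraph{Each step serves $m$ with probability at least $1/2$.}
Condition on the history before a step of the epoch, and suppose $m$ is not yet served. He is unmatched and has more than $\ell-\ell/(2k)\ge\ell/k$ live edges. Since also $s_m\ge\ell/k$, his window has size $q\ge\ell/k$.

Fix the proposals of all other men in this step. Call a woman in his window \emph{taken} if she receives a proposal from a man she prefers to $m$. The edge from $m$ to a taken woman dies in this step, whatever $m$ does. So if at least $q/2$ women are taken, he is served. Otherwise, with probability more than $1/2$ he proposes to a woman who is not taken, and she accepts him.

Let $U_j$ be the contribution to $A_{j\rho}$ of the men who are still not served when epoch $j$ ends. We have shown that
\begin{equation}\label{eq:unserved}
0\le U_j\le|E|,\qquad \E[U_j\mid\mathcal F_j]\le2^{-\rho}A_{j\rho}.
\end{equation}

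\paragraph{The served men contribute little.}
If $m$ is served by an acceptance, charge his contribution $\ell\le ks_m$ to that acceptance. Otherwise, charge at most $2k$ to each of his edges that died in the epoch. Each acceptance and each edge is charged at most once overall. By Lemma~\ref{lem:budget}, every execution satisfies
\begin{equation}\label{eq:served}
S-\sum_{j<L}U_j\le(k+1)|E|+2k|E|=(3k+1)|E|.
\end{equation}
By~\eqref{eq:unserved}, $\E[\sum_jU_j]\le\E[S]/2$. Hence $\E[S]\le(6k+2)|E|\le7k|E|$, which proves (a).

\paragraph{The tail bound.}
Convexity gives $2^{\rho x}\le1+2^\rho x$ for $x\in[0,1]$. With~\eqref{eq:unserved}, this yields
\[
\E\bigl[2^{\rho U_j/|E|}\mid\mathcal F_j\bigr]\le1+\frac{A_{j\rho}}{|E|}\le e^{A_{j\rho}/|E|}.
\]
Since $\mathcal F_j$ determines $A_{j\rho}$, iterated conditioning shows that $\exp\bigl((\rho\ln2\sum_jU_j-S)/|E|\bigr)$ has expectation at most $1$. By Markov's inequality, with probability at least $1-\delta$,
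\[
\sum_jU_j\le\frac{S+|E|\ln(1/\delta)}{\rho\ln2}\le\frac S2+k|E|.
\]
In that event, \eqref{eq:served} gives $S\le(8k+2)|E|\le9k|E|$.
\end{proof}

By~\eqref{eq:single} and part (a), a uniformly random $M_t$ with $0\le t<k^2$ already has at most $9|E|/k$ blocking pairs in expectation. Merging is needed only to halve the length of the seed.

\begin{lemma}[Merging a block]\label{lem:merge}
Condition on $J$ and on the proposal process, and let $N$ be the output of Algorithm~\ref{alg:main}. Every vertex $v$ satisfies
\[
\Pr[v\text{ is unmatched in }N]\le\frac{|\{t:Jk\le t<Jk+k,\ v\text{ is unmatched in }M_t\}|}k+\frac1k.
\]
All merges together take $O(k\log^3k)$ $\congest$ rounds.
\end{lemma}

\begin{proof}
Consider one call $\Merge(N',N'')$. A vertex with no edge in $N'\triangle N''$ has the same status in both inputs and in the output. For any other vertex $v$, call the call \emph{bad} if an edge at $v$ is discarded or the component of $v$ is not short.

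The first event has probability at most $2p$. The second requires that one of the at most two $h$-edge paths starting at $v$ in $N'\triangle N''$ survives, which has probability at most $2(1-p)^h\le2p$. If the call is not bad, an independent fair coin gives $v$ its status in $N'$ or its status in $N''$. So the probability that $v$ is unmatched exceeds the average over the two inputs by at most $4p$. Induction over the $\log_2k$ levels gives a total excess of at most $4p\log_2k=1/k$.

To implement one call, the man of each edge decides whether to discard it. Each vertex then sends its identifier and a private coin along the surviving edges, and these messages are relayed for $O(h)$ rounds. Afterwards each vertex knows whether its component is short. A short component uses the coin of its smallest identifier. All messages travel on edges of $N'\triangle N''$.

It remains to bound the congestion when the calls of one level run in parallel. An edge $e$ is accepted at most once, so $\{t:e\in M_t\}$ is an interval. If all leaves below a tree node lie in this interval, then $e$ belongs to both inputs of that node, because common edges are always kept. If no leaf does, then $e$ belongs to neither input. At most two nodes per level fall under neither case. Thus a level takes $O(h)=O(k\log^2k)$ rounds.
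\end{proof}

\thmmain*

\begin{proof}
Run Algorithm~\ref{alg:main}, and apply Lemma~\ref{lem:bp} with $t_0=Jk$ and $t_1=Jk+k-1$. Conditioned on $J$ and the proposal process, the weights are fixed and sum to at most $|E|$. Lemma~\ref{lem:merge} then bounds the expected value of $\loss(N)$ by
\[
\frac1k\sum_{t=t_0}^{t_1}\loss(M_t)+\frac{|E|}k\le\frac1k\sum_{t=t_0}^{t_1}A_t+\frac{|E|}k.
\]
The index $J$ is uniform and independent of the process, and the sets $E_{t_0}\setminus E_{t_1}$ are disjoint for different values of $J$. By Lemma~\ref{lem:progress}(a),
\[
\E[\bp(N)]\le\frac{2|E|}k+\frac{|E|}k+\frac1{k^2}\,\E\Bigl[\sum_{t<k^2}A_t\Bigr]+\frac{|E|}k\le\frac{11|E|}k\le\eps|E|.
\]
The algorithm takes $O(k^2+k\log^3k)=O(1/\eps^2)$ rounds and uses $\log_2k$ shared bits.
\end{proof}

\section{Reducing the Failure Probability}\label{sec:conf}

This section proves Theorem~\ref{thm:conf}. Section~\ref{sec:cut} gives the cut algorithm, which does not involve preferences. Section~\ref{sec:select} uses it to combine candidate matchings.

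\subsection{Approximate Minimum Cuts}\label{sec:cut}

A \emph{cut instance} on $G$ has costs $a_v(0),a_v(1)\ge0$ known to each vertex $v$, and capacities $c_{uv}\ge0$ known to both endpoints of each edge $uv$. For $\chi\in\{0,1\}^V$, put
\[
C(\chi)=\sum_{v\in V}a_v(\chi_v)+\sum_{uv\in E}c_{uv}|\chi_u-\chi_v|,
\qquad
W=\sum_{v\in V}\bigl(a_v(0)+a_v(1)\bigr)+\sum_{uv\in E}c_{uv}.
\]
Given $0<\eta,\delta\le1/2$, we want to minimize $C$ within an additive $\eta W$, with probability $1-\delta$.

\paragraph{Terms.}
We express $C$ through weighted affine functions of $g\in\mathbb R^V$, called \emph{terms}. An edge $(m,w)$ gives the term $g_m-g_w$ with weight $c_{mw}$. A vertex $v$ gives the term $g_v-0$ with weight $a_v(1)$, and the term $g_v-1$ with weight $a_v(0)$.

Index the terms by a set $I$, and write $c_i$ for their weights. Write $Dg=Bg+o$ for the vector of their values, where $B$ is linear and $o\in\{0,-1\}^I$. Then
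\[
C(\chi)=\sum_{i\in I}c_i|(D\chi)_i|,\qquad W=\sum_{i\in I}c_i.
\]
Let $\mu_v$ be the total weight of the terms involving $v$, so that $\sum_v\mu_v\le2W$. We omit terms of weight zero. We also omit vertices with $\mu_v=0$, whose output is irrelevant.

On $\mathbb R^I$ and $\mathbb R^V$ we use the inner products $\ip fy=\sum_ic_if_iy_i$ and $\ip g{g'}=\sum_v\mu_vg_vg'_v$, with their norms. The adjoint of $B$ is
\[
(B^*f)_v=\frac1{\mu_v}\sum_ic_iB_{iv}f_i,\qquad\text{where }B_{iv}\in\{0,1,-1\}.
\]
Thus $|(B^*f)_v|\le\max_i|f_i|$. From $(g_m-g_w)^2\le2g_m^2+2g_w^2$ we get $\|Bg\|^2\le2\|g\|^2$. An operator and its adjoint have the same norm, so
\begin{equation}\label{eq:norm}
\|B^*f\|^2\le2\|f\|^2.
\end{equation}

\paragraph{The iteration.}
Let $K$ be the least power of two with $K\ge8/(\eta\delta)$, and set
\[
\kappa=\frac\eta8,\qquad T=\left\lceil\frac{\ln K}\kappa\right\rceil,\qquad\zeta=\frac\kappa{4T},\qquad\lambda_t=(1-\kappa)^t.
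\]
Then $\lambda_T\le1/K$. The algorithm maintains $g^t\in\mathbb R^V$ and $f^t\in[-1,1]^I$. We abbreviate
\[
y^t=Dg^t/\lambda_t,\qquad z^t=\clip(y^t),
\]
where $\clip$ moves each coordinate to the nearest point of $[-1,1]$.

\begin{algorithm}[H]
\caption{$\mathsf{LocalCut}(\eta,\delta)$}\label{alg:cut}
$g^0\leftarrow0$ and $f^0\leftarrow0$\;
\For{$t=0$ \KwTo $T-1$}{
$\tilde f\leftarrow(1-\kappa)f^t+\kappa z^t$\;
Each vertex $v$ rounds $(B^*\tilde f)_v$ to a nearest multiple $x_v$ of $\zeta$ and sends it to its neighbors\;
$g^{t+1}\leftarrow g^t-\frac{\lambda_t}{2\kappa}\,x$\;
$f^{t+1}\leftarrow(1-\kappa)f^t+\kappa z^{t+1}$\;
}
Use $\log_2K$ shared bits to choose $\theta\in\{0,\frac1K,\dots,\frac{K-1}K\}$ uniformly\;
Each vertex $v$ outputs $\chi_v=1$ if $g^T_v>\theta$, and $\chi_v=0$ otherwise\;
\end{algorithm}

From the messages it receives, a vertex can maintain exactly the values $g^t$ of its neighbors. It therefore knows the coordinates of $y^t,z^t,f^t$ for all terms involving it. Each iteration takes one round. A message encodes an integer of magnitude $O(1/\zeta)=O(T^2)$, so it has $O(\log T)$ bits. Everything before the choice of $\theta$ is deterministic.

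For $y\in\mathbb R^I$, define
\[
\gap(y)=\sum_ic_i\bigl(|y_i|-f^T_iy_i\bigr).
\]
Every summand is nonnegative, since $|f^T_i|\le1$.

\begin{lemma}[The two errors]\label{lem:energy}
$\|B^*f^T\|^2\le8\kappa^2W$ and $\gap(Dg^T)\le2\lambda_TW$.
\end{lemma}

\begin{proof}
Define
\[
\Phi(f)=\frac{\|B^*f\|^2}{4\kappa^2},\qquad
H(y)=\max_{z\in[-1,1]^I}\Bigl(\ip zy-\tfrac12\|z\|^2\Bigr).
\]
The maximum is attained at $z=\clip(y)$. We show that the energy
\[
\Psi_t=\Phi(f^t)+H(y^t)-\ip{f^t}{y^t}
\]
can increase only through the rounding of $x$.

Fix an iteration. Write $f,y,z$ for the values at time $t$ and $f',y',z'$ for those at time $t+1$. Put $q=Bx/(2\kappa^2)$. The updates give
\[
(1-\kappa)y'=y-\kappa q,\qquad f'-f=\kappa(z'-f),\qquad f'-\tilde f=\kappa(z'-z).
\]
We treat the three parts of $\Psi$ in turn. First,
\begin{equation}\label{eq:e1}
\ip{f'}{y'}=\ip f{(1-\kappa)y'}+\kappa\ip{z'}{y'}=\ip fy-\kappa\ip fq+\kappa\ip{z'}{y'}.
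\end{equation}

Second, the function maximized in $H(y)$ is $1$-strongly concave, and $z$ maximizes it over a convex set containing $z'$. Hence $H(y)\ge\ip{z'}y-\frac12\|z'\|^2+\frac12\|z'-z\|^2$. Subtract this from $H(y')=\ip{z'}{y'}-\frac12\|z'\|^2$ and use $y'-y=\kappa y'-\kappa q$ to get
\begin{equation}\label{eq:e2}
H(y')-H(y)\le\kappa\ip{z'}{y'}-\kappa\ip{z'}q-\tfrac12\|z'-z\|^2.
\end{equation}

Third, expanding the quadratic $\Phi$ around $\tilde f$ gives
\begin{align}
\Phi(f')-\Phi(f)&=\frac{\ip{B^*\tilde f}{B^*(f'-f)}}{2\kappa^2}+\Phi(f'-\tilde f)-\Phi(f-\tilde f)\notag\\
&\le\frac{\ip{B^*\tilde f}{B^*(f'-f)}}{2\kappa^2}+\tfrac12\|z'-z\|^2,\label{eq:e3}
\end{align}
where we used $\Phi(f'-\tilde f)=\frac14\|B^*(z'-z)\|^2$ and~\eqref{eq:norm}.

Add~\eqref{eq:e2} and~\eqref{eq:e3}, and subtract~\eqref{eq:e1}. The expressions containing $q$ combine to
\[
-\kappa\ip{z'-f}q=-\ip{f'-f}q=-\frac{\ip x{B^*(f'-f)}}{2\kappa^2}.
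\]
Consequently,
\[
\Psi_{t+1}-\Psi_t\le\frac{\ip{B^*\tilde f-x}{B^*(f'-f)}}{2\kappa^2}\le\frac{\zeta\cdot2\kappa\cdot2W}{2\kappa^2}=\frac W{2T}.
\]
Here the coordinates of the two vectors are at most $\zeta$ and $2\kappa$ in absolute value, and $\sum_v\mu_v\le2W$.

Initially $\Psi_0=H(o)\le\frac12\|o\|^2\le W/2$, so $\Psi_T\le W$. Taking $z$ to be the sign vector of $y$ shows that $H(y)\ge\sum_ic_i|y_i|-W/2$. Therefore $\Phi(f^T)+\gap(y^T)\le2W$. Both summands are nonnegative, and $\gap(Dg^T)=\lambda_T\gap(y^T)$. The two claims follow.
\end{proof}

\begin{lemma}[Approximate minimum cut]\label{lem:cut}
Algorithm~\ref{alg:cut} takes $T=O\bigl(\eta^{-1}\log(1/(\eta\delta))\bigr)$ rounds, with $O(\log T)$-bit messages and $O(\log(1/(\eta\delta)))$ shared bits. With probability at least $1-\delta$, its output satisfies $C(\chi)\le\min C+\eta W$.
\end{lemma}

\begin{proof}
Write $f=f^T$ and $g=g^T$, and let $\chi^*$ minimize $C$. For every value of $\theta$,
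\begin{align*}
C(\chi)&=\gap(D\chi)+\ip f{D\chi^*}+\ip{B^*f}{\chi-\chi^*}\\
&\le\gap(D\chi)+C(\chi^*)+\sqrt{8\kappa^2W}\sqrt{2W}\\
&=\gap(D\chi)+C(\chi^*)+\eta W/2.
\end{align*}
The inequality uses $|f_i|\le1$, the Cauchy--Schwarz inequality, and Lemma~\ref{lem:energy}.

Each term has the form $(Dg)_i=\xi-\xi'$, where $\xi$ and $\xi'$ are coordinates of $g$ or constants in $\{0,1\}$. Since $0\le\theta<1$, we have $(D\chi)_i=\mathbf 1[\xi>\theta]-\mathbf 1[\xi'>\theta]$. This is nonzero with probability at most $|(Dg)_i|+1/K$, and in that case it equals the sign of $(Dg)_i$. Hence
\[
\E[\gap(D\chi)]\le\gap(Dg)+\frac{2W}K\le\frac{4W}K\le\frac{\eta\delta W}2.
\]
By Markov's inequality, $\gap(D\chi)\le\eta W/2$ with probability at least $1-\delta$.
\end{proof}

\subsection{Selecting a Matching}\label{sec:select}

We now apply the method of conditional expectations to the index of a candidate matching. An approximate minimum cut replaces each global comparison.

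\begin{lemma}[Local selection]\label{lem:select}
Let $b\ge1$ and $0<\gamma,\delta\le1/2$, and let $N_j$, for $j\in\{0,1\}^b$, be matchings. Suppose that each vertex knows its partner in every $N_j$ and the degrees of its neighbors. Suppose also that each man knows how many blocking pairs of each $N_j$ contain him. Then the vertices can compute a matching $N$ such that, with probability at least $1-\delta$,
\[
\bp(N)\le2^{-b}\sum_j\bp(N_j)+\gamma|E|.
\]
This takes $R=O\bigl(b^2\gamma^{-1}\log(b/(\gamma\delta))\bigr)$ rounds, with $O(\log R)$-bit messages and $O\bigl(b\log(b/(\gamma\delta))\bigr)$ shared bits.
\end{lemma}

\begin{proof}
In $b$ stages, each vertex $v$ builds a binary label $\sigma_v$, one bit per stage. An edge is \emph{split} if its endpoints have different labels. Write $j\succeq\sigma_v$ if $j\in\{0,1\}^b$ extends $\sigma_v$.

\paragraph{The potential.}
If $v$ is matched in $N_j$ by a split edge, set $\cost_\sigma(v,j)=d(v)$. Otherwise, let $\cost_\sigma(v,j)$ be the number of blocking pairs of $N_j$ containing $v$ if $v$ is a man, and $0$ if $v$ is a woman. In all cases the cost lies in $[0,d(v)]$. Define
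\[
\Gamma(\sigma)=\mathrm{split}(\sigma)+\sum_{v\in V}\ \avg_{j\succeq\sigma_v}\cost_\sigma(v,j),
\]
where $\mathrm{split}(\sigma)$ counts the split edges. For the empty labels, $\Gamma=2^{-b}\sum_j\bp(N_j)$.

\paragraph{The output.}
When the labels have length $b$, let $N$ consist of the edges $uv$ with $\sigma_u=\sigma_v$ and $uv\in N_{\sigma_u}$. This is a matching, because $v$ can use only its edge in $N_{\sigma_v}$.

We claim that $\bp(N)\le\Gamma(\sigma)$. Let $(m,w)$ block $N$. If it is split, it is counted in $\mathrm{split}(\sigma)$. Otherwise $m$ and $w$ have a common label $j$. If one of them is matched in $N_j$ by a split edge, the cost of that vertex counts all its edges, including $(m,w)$. If neither is, both have the same status in $N$ as in $N_j$. Then the pair blocks $N_j$ and is counted in the cost of $m$.

\paragraph{One stage.}
Given the current labels, we define a cut instance. For $x\in\{0,1\}$, let
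\[
a_v(x)=\avg_{j\succeq\sigma_vx}\cost_\sigma(v,j),
\]
where $\sigma_vx$ is $\sigma_v$ followed by $x$. Split edges get capacity zero. For an edge $uv$ that is not split, let $\pi_{uv}$ be the fraction of the indices $j\succeq\sigma_u$ with $uv\in N_j$, and set
\[
c_{uv}=1+2\bigl(d(u)+d(v)\bigr)\pi_{uv}.
\]
Neighbors exchange their new bits after each stage, so all these numbers can be computed locally. The values $\pi_{uv}$ at any one vertex sum to at most $1$. Therefore
\[
W\le2\sum_vd(v)+|E|+2\sum_vd(v)=9|E|.
\]

Suppose that each vertex $v$ appends a bit $\chi_v$, giving labels $\sigma'$. A newly split edge $uv$ adds $1$ to the number of split edges. It also raises $\cost(v,j)$ by at most $d(v)$ for those $j$ with $uv\in N_j$. These indices form at most a $2\pi_{uv}$ fraction of the extensions of $\sigma'_v$. The same holds at $u$, and no other cost changes. Hence
\[
\Gamma(\sigma')\le\mathrm{split}(\sigma)+C(\chi).
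\]
On the other hand, averaging over the two constant vectors gives
\[
\Gamma(\sigma)=\mathrm{split}(\sigma)+\tfrac12\bigl(C(\mathbf 0)+C(\mathbf 1)\bigr)\ge\mathrm{split}(\sigma)+\min C.
\]
Choose $\chi$ by Lemma~\ref{lem:cut}, with $\eta=\gamma/(9b)$, failure probability $\delta/b$, and fresh shared bits. Whatever happened in earlier stages, $\Gamma$ then increases by at most $\gamma|E|/b$ with probability at least $1-\delta/b$. A union bound over the $b$ stages proves the guarantee. Summing the costs of the stages gives the stated resources.
\end{proof}

\thmconf*

\begin{proof}
Let $\rho=\max\{3,\lceil\log_2(2/\delta)/k\rceil\}$, and run $\Step$ $k^2\rho$ times. This takes $O(k^2+k\log(1/\delta))$ rounds. The candidates are the matchings $M_{j\rho}$ with $0\le j<k^2$. From the women's replies, each man knows his blocking pairs in each candidate. By~\eqref{eq:single} and Lemma~\ref{lem:progress}(b), with probability at least $1-\delta/2$,
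\[
\frac1{k^2}\sum_{j<k^2}\bp(M_{j\rho})\le\frac{2|E|}k+\frac{9k|E|}{k^2}=\frac{11|E|}k.
\]
The candidates do not depend on the shared bits. Apply Lemma~\ref{lem:select} to them with $b=2\log_2k$, $\gamma=5/k$, and failure probability $\delta/2$. With probability at least $1-\delta$, the output has at most $16|E|/k\le\eps|E|$ blocking pairs.

The selection uses $O(\log k\log(k/\delta))$ shared bits and takes
\[
O\bigl(k\log^2k\,\log(k/\delta)\bigr)=O\bigl(k^2+k\log^2k\,\log(1/\delta)\bigr)
\]
rounds. By the assumption on $\eps$ and $\delta$, this number is polynomial in $n$, so all messages have $O(\log n)$ bits.
\end{proof}

\section{Removing Shared Randomness}\label{sec:private}

We follow the reduction in~\cite[Section~5]{CC26}, which uses this decomposition.

\begin{lemma}[Low-diameter decomposition~\cite{MPX13,FGV21}]\label{lem:ldd}
Given $0<\beta\le1$, the vertices can be partitioned into clusters in $O(\log n/\beta)$ $\congest$ rounds using private randomness, so that each cluster induces a subgraph of diameter $O(\log n/\beta)$ and each edge joins two clusters with probability at most $\beta$.
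\end{lemma}

\thmprivate*

\begin{proof}
Apply Lemma~\ref{lem:ldd} with $\beta=\eps/2$. Each cluster elects a leader, who draws $O(\log(1/\eps))$ random bits and broadcasts them in the cluster. This takes $O(\log n/\eps)$ rounds. Each cluster then runs the algorithm of Theorem~\ref{thm:main} on its induced instance, with accuracy $\eps/2$.

A blocking pair of the union of the outputs either joins two clusters or blocks the output of its own cluster. Each kind contributes at most $\eps|E|/2$ in expectation.
\end{proof}

\section{Massively Parallel Computation}\label{sec:mpc}

Sorting and prefix sums on $O(n+|E|)$ records of $O(1)$ words take $O(1)$ rounds and linear total memory in the fully-scalable model~\cite{GSZ11}. As explained in~\cite[Section~6]{CC26}, they also allow us to number the records of every vertex, and to copy a value from every vertex to its records, in $O(1)$ rounds.

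\thmmpc*

\begin{proof}
We may assume $\eps\ge1/(2|E|)$, since smaller values define the same goal. Keep one record per vertex and one per edge.

To simulate $\Step$, sort the live edges by man and then by his rank, and number them within each man's list. Each unmatched man with a live edge samples a position in $\{1,\dots,\min(s_m,\ell_t(m))\}$, which determines his proposal. Next, sort the proposals by woman and then by her rank, which determines the acceptances. Finally, update the partners and copy the new cutoffs to the edge records. One more prefix sum computes $A_t$. All of this takes $O(1)$ rounds.

Stop at the first $t$ with $A_t\le14|E|/k$, and return $M_t$. By~\eqref{eq:single}, $\bp(M_t)\le16|E|/k\le\eps|E|$. The number of steps is at most $\frac{k}{14|E|}\sum_{t\ge0}A_t$. Lemma~\ref{lem:progress}(a), with $\rho=1$ and $L\to\infty$, bounds its expectation by $k^2/2$.
\end{proof}

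\section{Conclusions and Open Questions}\label{sec:open}

With $\log_2(1/\eps)+O(1)$ shared bits, $O(1/\eps^2)$ rounds suffice for at most $\eps|E|$ blocking pairs in expectation. With a longer seed, the failure probability can be made exponentially small in the number of additional rounds, within the parameter range of Theorem~\ref{thm:conf}.

\paragraph{Is the quadratic dependence necessary?}
The lower bound with shared randomness remains $\Omega(1/\eps)$. In our analysis, one factor of $1/\eps$ comes from the resolution of the preference lists, and the other from averaging over time. Can a subquadratic bound hold on graphs with arbitrary degrees?

\paragraph{What is the exact cost of confidence?}
The factor $\log^2(1/\eps)$ in the round bound of Theorem~\ref{thm:conf}, and the factor $\log(1/\eps)$ in its seed length, come from choosing the index one bit at a time. Do $O(\eps^{-2}+\eps^{-1}\log(1/\delta))$ rounds and $O(\log(1/(\eps\delta)))$ shared bits suffice?

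\section*{AI Disclosure}
The results, proofs, and text of this paper were produced by Claude, an AI system made by Anthropic.

\end{document}
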